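# When Higher Order Cliques Help: Error Rates of Submodular MRF-MAP Segmentation of Smooth Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately 2 label MRF-MAP inference with a submodular prior can segment a smooth shape. The shape has size and radius of curvature of order $n$, lies in a random pose on the grid $\mathbb Z^d$, and is observed under Gaussian noise of fixed variance. The prior does not depend on the data. We show that every submodular prior, of any clique order and with any number of auxiliary variables, mislabels $\Omega(n^{d(d-1)/(d+1)})$ pixels in expectation on some ball. Without submodularity, $O(\log n)$ errors suffice for balls. A $\mathcal P^n$ Potts prior on round cliques of radius proportional to $n$ matches the lower bound on all such smooth shapes. Whether higher order is needed depends on the dimension. In the plane a pairwise graph cut comes within a factor $O(\log^{4/3}n)$ of the optimum. For $d\ge3$ every translation invariant pairwise cut prior on the pixels, whatever its range and nonnegative weights, is worse by a power of $n$. In volumes it makes at least $n^{14/9}$ errors on some ball, up to logarithms, against $O(n^{3/2})$ for higher order cliques.

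**Key words:** Higher Order MRF-MAP, Submodular Priors, Graph Cuts, Boundary Estimation

## 1 Introduction

Segmentation of a noisy image is commonly posed as the minimization of a data term plus a prior on labelings. With two labels and submodular pairwise potentials the minimizer is a graph cut [2]. Much effort has gone into extending exact inference to larger cliques. Special potentials have compact graph constructions [3]. General submodular potentials are handled by the Generic Cuts algorithm of Arora et al. [1] and by related flow algorithms [4, 5].

The motivation for this work is the experimental evidence that larger cliques give better labelings. In [1] the test problem is a binary image with added Gaussian noise, segmented with a clique anchored at every pixel. We ask what submodular cliques can achieve on this problem, and whether pairwise terms achieve the same. Three lines of earlier work bear on the question:

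- Some submodular potentials cannot be expressed by pairwise ones [6]. This compares energies, but says nothing about the accuracy of their minimizers.
- Graph cuts with large neighborhoods approximate Euclidean length and area [7, 8], and submodular clique energies have anisotropic perimeters as limits [9]. These results do not give error rates under noise.
- With $N$ randomly placed samples, a $C^2$ boundary can be estimated with an error fraction of order $N^{-2/(d+1)}$, and smoother boundaries allow faster rates [10, 11]. The estimators that reach or approach these rates, such as wedgelets [12], are not submodular MAP estimators. Risk bounds for total variation denoising [13, 14] concern one fixed pairwise penalty.

We are not aware of an earlier result that finds the best rate over all submodular priors, or that separates the rates of higher order and pairwise priors.

**Contribution:** We study smooth shapes of size $n$ in a random pose, Gaussian noise of fixed variance, and priors chosen before the data are seen. Error means the expected number of mislabeled pixels.

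1. The best worst case error of a submodular prior is $\Theta(n^{d(d-1)/(d+1)})$ (Theorems 1 and 3). The lower bound already holds for balls. The upper bound uses cliques of radius proportional to $n$.
2. A translation invariant prior on windows of side $r\le cn^{1/(d+1)}$, with zero cost for uniform labelings, has error $\Omega((n/r)^{d-1})$ on a ball, whether or not it is submodular (Theorem 2).
3. In the plane, pairwise priors match this window bound within a factor $O(\log n)$ for $C\le r\le c(n/\log n)^{1/3}$ (Theorem 4). They are therefore optimal among submodular priors up to logarithms.
4. For $d\ge3$, translation invariant pairwise cut priors without auxiliary variables miss the optimal rate by a power of $n$ (Theorem 5).

With $N\asymp n^d$, the rate in item 1 is the error fraction $N^{-2/(d+1)}$. Submodular priors thus exploit two derivatives of the boundary and no more. This parallels the saturation of positive linear operators [15]. The exponent is also that of the number of vertices of the integer hull of a ball [16].

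Section 2 sets up the model and proves items 1 and 2. Section 3 compares higher order priors with pairwise ones.

## 2 Error Bounds for Higher Order Priors

Fix $d\ge2$, $\sigma>0$ and $0<\rho\le1/4$. The letters $c,C$ denote positive constants that depend only on these parameters and may change from line to line. We assume that $n$ is large. The closed ball with center $o$ and radius $t$ is $B(o,t)$.

The pixel set is $\mathcal P=\mathbb Z^d\cap[-3n,3n]^d$. A labeling is the set $X\subseteq\mathcal P$ of pixels with label 1. Lattice points outside $\mathcal P$ always have label 0.

A *smooth shape* is a compact domain $G\subseteq B(0,2n)$ with $C^2$ boundary, each boundary point of which is touched by a ball of radius $\rho n$ from inside and by one from outside. A *test ball* has its radius in $[n/4,n]$ and its center in $B(0,n)$. Test balls are smooth shapes.

The shape is placed at $UG+\omega$, where $U$ is a uniformly random rotation and $\omega$ is uniform in $[0,1)^d$. The true labeling $X^*$ is the set of lattice points in the placed shape. We observe $y_p=\mathbf 1_{X^*}(p)+\sigma z_p$ with independent standard Gaussians $z_p$. The MAP labeling $\hat X$ minimizes

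$$E_y(X)=\sum_{p\in X}\left(\tfrac12-y_p\right)+W(X). \tag{1}$$

The prior $W$ may depend on $n,d,\sigma,\rho$, but not on $y$ or the pose. The minimizer is almost surely unique. Put

$$\operatorname{err}(W,G)=\mathbb E\,|\hat X\triangle X^*|,\qquad \operatorname{err}(W)=\sup_{G\text{ a test ball}}\operatorname{err}(W,G).$$

The prior is *submodular* if $W(X\cap X')+W(X\cup X')\le W(X)+W(X')$. This covers all sums of submodular clique potentials. It also covers auxiliary variables, since minimizing over them preserves submodularity.

We use two facts about the pose. The expected number of lattice points in $S+\omega$ is $\operatorname{vol}S$. For a uniformly random unit vector $u$ we have $\Pr(|u\cdot v|\le h)\le Ch/|v|$, and hence

$$\Pr\big(\exists v\in\mathbb Z^d:\ 0<|v|\le\ell,\ |u\cdot v|\le h\big)\le Ch\ell^{d-1}. \tag{2}$$

The next two lemmas are standard; see [17] and [18] respectively. For submodular priors we break ties by taking the smallest minimizer.

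**Lemma 1.** *If $W$ is submodular and $y\le y'$, then $\hat X(y)\subseteq\hat X(y')$.*

*Proof.* Call the two sets $X$ and $X'$. We have $E_y(X\cap X')+E_{y'}(X\cup X')\le E_y(X)+E_{y'}(X')$. So $X\cap X'$ minimizes $E_y$, and therefore equals $X$. ∎

**Lemma 2.** *Let $\beta=1/(2\sigma^2)$. For any prior and any fixed $X^*$ with $W(X^*)<\infty$,*

$$\mathbb E|\hat X\triangle X^*|\le\frac8\beta\log Z,\qquad Z=\sum_Xe^{-\beta\left(|X\triangle X^*|/8+W(X)-W(X^*)\right)}.$$

*Proof.* If $|X\triangle X^*|=k$, the data part $D$ of $E_y(X)-E_y(X^*)$ is Gaussian with mean $k/2$ and variance $\sigma^2k$. Thus $\mathbb Ee^{-\beta D}=e^{-\beta k/4}$. Since $E_y(\hat X)\le E_y(X^*)$,

$$\mathbb Ee^{\beta|\hat X\triangle X^*|/8}\le\sum_Xe^{\beta|X\triangle X^*|/8}\,\mathbb Ee^{-\beta(E_y(X)-E_y(X^*))}=Z.$$

Apply Jensen's inequality. ∎

For example, let $W$ be $0$ on digitized balls and $+\infty$ elsewhere. Balls have finite VC dimension, so there are $n^{O(1)}$ digitized balls, and Lemma 2 gives $\operatorname{err}(W)=O(\log n)$. This prior is not submodular.

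### 2.1 The Limit of Submodular Priors

Consider a small ball that pokes out of a larger one at a single pixel. By Lemma 1, if a submodular prior keeps that pixel for the small ball, it must also keep it when the pixel is added to the large ball. Only one noisy observation then distinguishes this image from the large ball itself.

**Theorem 1.** *Every submodular prior satisfies $\operatorname{err}(W)\ge cn^{d(d-1)/(d+1)}$. The same bound holds for every labeling rule that is increasing in $y$.*

*Proof.* Let $R=n/4$ and $b=c_0n^{-(d-1)/(d+1)}$. Fix a pixel $p$ with $|p|\le n/4$. For a unit vector $u$ and $0<t<b$ put

$$B_1=B(p-(R-t)u,\ R),\qquad B_0=B(p-(2R+t)u,\ 2R).$$

Then $p\in B_1\setminus B_0$. If $p+v\in B_1\setminus B_0$, then

$$|v|^2+2(R-t)\,u\cdot v\le2Rt-t^2,\qquad |v|^2+2(2R+t)\,u\cdot v>-4Rt-t^2.$$

Subtracting gives $u\cdot v>-3t$. The first inequality then gives $u\cdot v\le2t$ and $|v|^2\le8Rt$. By (2), the fraction of directions $u$ for which a nonzero lattice vector satisfies these bounds for some $t<b$ is at most $Cb(Rb)^{(d-1)/2}$. This is at most $1/2$ if $c_0$ is small.

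For the other directions the digitized balls satisfy $X_1\subseteq X_0\cup\{p\}$. Write $\Pr_X$ for probability when the true labeling is $X$. By monotonicity,

$$\Pr_{X_1}(p\notin\hat X)+\Pr_{X_0}(p\in\hat X)\ \ge\ \Pr_{X_0\cup\{p\}}(p\notin\hat X)+\Pr_{X_0}(p\in\hat X)\ \ge\ c.$$

The last step holds because the two laws differ only by a unit shift of one Gaussian coordinate.

Let $e_p(o,R')$ be the probability of mislabeling $p$ when the placed shape is $B(o,R')$. Integrating over $(u,t)$ in polar coordinates gives

$$\int_{B(0,n-\sqrt d)}\big(e_p(o,R)+e_p(o,2R)\big)\,do\ \ge\ cn^{d-1}b. \tag{3}$$

Now draw a test ball with radius $R$ or $2R$, equally likely, and center uniform in $B(0,n)$. After placement its center has density at least $cn^{-d}$ on $B(0,n-\sqrt d)$. Summing (3) over the $cn^d$ choices of $p$ shows that its average error is at least $cn^{d-1}b$. ∎

### 2.2 The Effect of Clique Size

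A *window prior* of side $r$ has the form

$$W(X)=\sum_{z\in\mathbb Z^d}V\big((X-z)\cap Q\big),\qquad Q=\{0,\dots,r-1\}^d,$$

where $V$ is real valued and $V(\emptyset)=V(Q)=0$. This is the normalization of uniform labelings used in [1]. We do not require $V$ to be submodular.

Such a prior is indifferent to the label of a pixel on a digital hyperplane of generic direction. The same observation underlies the indistinguishable Sturmian configurations of [19].

**Theorem 2.** *Every window prior of side $r\le cn^{1/(d+1)}$ satisfies $\operatorname{err}(W,B(0,n))\ge c(n/r)^{d-1}$.*

*Proof.* By (2) we can choose $b=c_0r^{-(d-1)}$ so that at least half of all directions $u$ satisfy $|u\cdot v|>3b$ for every lattice vector with $0<|v|_\infty<r$. Call a pixel $p$ *pivotal* if it is within distance $b$ of the true sphere and its radial direction $u$ has this property. The expected number of pivotal pixels is at least $cn^{d-1}b$.

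Let $p$ be pivotal and $0<|v|_\infty<r$. The distance of $p+v$ from the center differs from that of $p$ by $u\cdot v+O(r^2/n)$. The error term is at most $b$ by the bound on $r$. Hence $p+v\in X^*$ exactly when $u\cdot v<0$, and $p+v$ is not pivotal.

Suppose that $\hat X$ is correct at all these pixels $p+v$. List $Q$ as $q_1,\dots,q_k$ in increasing order of $u\cdot q$. In the window where $p$ occupies position $q_j$, switching $p$ on changes the pattern from $\{q_1,\dots,q_{j-1}\}$ to $\{q_1,\dots,q_j\}$. These changes sum to $V(Q)-V(\emptyset)=0$. So $\hat X$ labels $p$ by the sign of $y_p-\frac12$.

This sign is wrong with probability at least $c$. When it is wrong, $\hat X$ therefore has an error at sup distance less than $r$ from $p$. Each error is counted by at most $2^d$ pivotal pixels, since they are $r$-separated. ∎

### 2.3 A Clique Construction That Attains the Limit

We use the $\mathcal P^n$ Potts potential [3], which charges a constant whenever its clique is not uniformly labeled. The cliques are digitized balls. Call $z\in\mathbb R^d$ *mixed* if $B(z,s)$ contains lattice points of both labels, and put

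$$W_{s,\lambda}(X)=\lambda\operatorname{vol}\{z:\ z\text{ is mixed}\}. \tag{4}$$

This is a nonnegative combination of $\mathcal P^n$ Potts potentials, so it is submodular. For $s\le n$ only $n^{O(1)}$ distinct cliques meet $\mathcal P$. With two auxiliary nodes per clique, $\hat X$ is a minimum cut in a graph of polynomial size [3]. The continuum version of (4) is the nonlocal perimeter of [20].

We need standard facts on tubular neighborhoods [21]. Let $\Sigma$ be the boundary of the placed shape and $\delta$ the signed distance to it, negative inside. Let $\nu=\nabla\delta$. On $\{|\delta|\le\rho n/2\}$ the following hold.

- Every point is uniquely $a+t\nu(a)$ with $a\in\Sigma$ and $t=\delta$. The map from the point to $a$ is 2-Lipschitz.
- The field $\nu$ is $C/n$-Lipschitz, and $1/(\rho n)$-Lipschitz on $\Sigma$.
- The volume element is $J(a,t)\,da\,dt$, with $c\le J\le C$ and $|\partial_tJ|\le C/n$.

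Also, $\Sigma$ has area at most $Cn^{d-1}$, and $\Sigma\cap B(a,r)$ has area of order $r^{d-1}$ for $a\in\Sigma$ and $r\le cn$.

We will cut this neighborhood into flat cells whose pixel counts are proportional to their volumes. The cells must be larger where the normal is close to a rational direction. The next lemma chooses their size.

**Lemma 3.** *For large $s$ there is a 1-Lipschitz function $\theta$ on the unit sphere, with $0<\theta\le C/\sqrt s$, such that:*

*(a) The mean of $s\theta^2$ is at most $Cs^{-(d-1)/(d+1)}$.*

*(b) Given $u$, put $r=s\theta(u)$, $\tau=r^2/s$, $\mu=r^{d-1}\tau$ and*

$$K=\{v:\ |v-(u\cdot v)u|\le r/4,\ |u\cdot v|\le\tau/4\}.$$

*Then $\mu\ge c$, and for every $z$, any set between $z+K$ and $z+20K$ contains between $c\mu$ and $C\mu$ lattice points.*

*Proof.* For $m\in\mathbb Z^d\setminus\{0\}$ let $\theta_m=\sqrt{C_0/(s|m|)}$, and let $\alpha_m(u)$ be the sine of the angle between $u$ and $m$. Define

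$$\theta(u)=\sup_m\frac{\theta_m^2}{\theta_m+\alpha_m(u)}.$$

This is a supremum of 1-Lipschitz functions bounded by $\sqrt{C_0/s}$.

If $\theta(u)>t$, some $m$ has $\theta_m>t$ and $\alpha_m(u)<\theta_m^2/t$. Therefore

$$\Pr(\theta>t)\le C\sum_{0<|m|<C_0/(st^2)}(s|m|t)^{-(d-1)}\le Cs^{-d}t^{-(d+1)}.$$

Integrating gives $\mathbb E\theta^2\le Cs^{-2d/(d+1)}$, which is (a).

For (b), note that $\tau\le r$. So the values of $m\cdot v$ on $K/2$ fill an interval of length at least

$$\tfrac18|m|(r\alpha_m+\tau)=\frac{C_0\,\theta(\alpha_m+\theta)}{8\theta_m^2}\ \ge\ \frac{C_0}{32}.$$

Here we used $\theta\alpha_m\ge\theta_m^2/2$ if $\alpha_m\ge\theta_m$, and $\theta\ge\theta_m/2$ otherwise.

Khinchin's flatness theorem says that if a convex body contains no lattice point, then for some nonzero integer $m$ the range of $m\cdot v$ on it has length bounded in terms of $d$ alone [22]. For large $C_0$, every translate of $K/2$ therefore contains a lattice point. Hence $K/2$ contains a measurable fundamental domain $F$ of $\mathbb Z^d$, and $\mu\ge c$.

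The sets $p+F$ are disjoint and have volume 1. Those with $p\in z+K$ cover $z+K/2$. Those with $p\in z+20K$ lie in $z+21K$. Comparing volumes gives both counts. ∎

**Theorem 3.** *There are $\lambda,\kappa>0$, depending only on $d,\sigma,\rho$, such that every smooth shape $G$ satisfies*

$$\operatorname{err}(W_{\kappa n,\lambda},G)\le Cn^{d(d-1)/(d+1)}.$$

*Proof.* Let $s=\kappa n$, with $\kappa\le\rho/16$ small, and fix the pose. We bound $Z$ in Lemma 2. Until $\lambda$ and $\kappa$ are chosen in Step 4, no constant depends on them.

*Step 1: columns and cells.* The function $r(a)=s\theta(\nu(a))$ is $(\kappa/\rho)$-Lipschitz on $\Sigma$. Choose a maximal family of disjoint balls $B(a_j,r_j)$ with $a_j\in\Sigma$ and $r_j=r(a_j)$. By maximality we can partition $\Sigma$ into patches with

$$\Sigma\cap B(a_j,r_j)\subseteq\Sigma_j\subseteq B(a_j,3r_j).$$

Let $\tau_j,\mu_j,K_j$ be given by Lemma 3 for $u=\nu(a_j)$, and let $L_j=\lfloor\rho n/(4\tau_j)\rfloor$. We drop the index $j$ when one patch is under discussion. Its *column* consists of the cells

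$$Q_i=\{a+t\nu(a):\ a\in\Sigma_j,\ i\tau<t\le(i+1)\tau\},\qquad -L\le i<L.$$

Cells with $i<0$ are inside the shape, and the others are outside.

Put $z=a_j+(i+\frac12)\tau\nu(a_j)$. For $|v|\le5r$, Taylor's formula gives

$$\delta(z+v)=\delta(z)+\nu(a_j)\cdot v+O(\kappa\tau),$$

because $r^2/n=\kappa\tau$. Together with the Lipschitz bound on the projection, this shows that $z+K\subseteq Q_i$. Every point of $Q_i$ is within $3r+3r/4+\tau\le5r$ of $z$, so the same formula shows that $Q_i\subseteq z+20K$. Each cell thus contains between $c\mu$ and $C\mu$ pixels.

*Step 2: label changes force mixed points.* Given $X$, call $i\in(-L,L)$ a *break* if the pixels of $Q_{i-1}\cup Q_i$ do not all have the same label.

Let $a\in\Sigma_j$, and let $p$ be a pixel of the column with $\delta(p)=t'$. Write $p=a+t'\nu(a)+v$. Then $|v|\le Cr$, and $|\nu(a)\cdot v|\le Cr^2/n$ by Taylor's formula. For $|t-t'|\le s$ it follows that

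$$|p-a-t\nu(a)|^2\le(t-t')^2+Cs\tau.$$

So there is $s'=s-O(\tau)\ge s/2$ with the following property: if $i$ is a break, then $a+t\nu(a)$ is mixed for all $a\in\Sigma_j$ and $|t-i\tau|\le s'$.

*Step 3: the cost of a column.* Mixed points with $|\delta|\le\rho n/8$ are charged in full to the patch above or below which they lie. Other mixed points are charged to it with weight $1/2$, leaving half for Step 5. All mixed points of $X^*$ lie in $\{|\delta|\le s\}$.

Let $i_0$ be a break nearest to 0 and let $k=|i_0|$. If there is no break, let $k=L$. Let $g_1,g_2,\dots$ be the gaps between consecutive breaks. The volume charged to the patch, minus $\int_{\Sigma_j}\int_{-s}^sJ\,dt\,da$, is at least

$$c\mu\sum_l\min(g_l,s/\tau)-C\mu(1+\kappa k). \tag{5}$$

To see this, note that the union of the intervals $[i\tau-s',i\tau+s']$ over all breaks exceeds the interval of $i_0$ in length by $\sum_l\min(g_l\tau,2s')$. This gives the first term. If $k\tau\le\rho n/16$, the interval of $i_0$ is charged in full. Shortening $[-s,s]$ by $O(\tau)$ and shifting it by $k\tau$ then loses at most $Cr^{d-1}(\tau+sk\tau/n)$, which gives the second term. If $k\tau>\rho n/16$, the whole subtracted volume is at most $Csr^{d-1}\le C\kappa k\mu$.

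The cells $Q_{-k},\dots,Q_{k-1}$ carry a single label. So the column also contains at least $ck\mu$ pixels of $X\triangle X^*$.

*Step 4: summing over labelings of a column.* There are two labelings without breaks. Any other labeling is determined by its breaks and the labels of the two cells at each break. These labels have at most $e^{C\mu}$ possibilities per break.

Since $\mu\ge c$, we can choose $\lambda\ge2/\beta$ so large that $e^{C\mu}e^{-c\beta\lambda\mu h}\le e^{-2h}$ for all $h\ge1$. Then choose $\kappa$ so small that the loss $C\lambda\kappa k\mu$ from (5) is at most half the contribution $ck\mu/8$ of the wrong pixels.

Each break other than $i_0$, summed over its gap and its labels, now contributes a factor of at most

$$\sum_{g=1}^{2L}e^{-2\min(g,s/\tau)}\le\sum_{g\ge1}e^{-2g}+2Le^{-2s/\tau}\le\tfrac12.$$

The last bound holds for large $n$, because $s/\tau\ge cs$ and $L\le s/(\kappa\tau)$. Summing over the breaks on both sides of $i_0$, the factor of the column in $Z$ is at most

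$$e^{C\mu}\Big(2+4\sum_{i_0\in\mathbb Z}e^{-c|i_0|}\Big)\le e^{C'\mu}.$$

*Step 5: the remaining pixels.* Pixels in no column are at distance at least $\rho n/5$ from $\Sigma$. Tile space by half open cubes of side $\lfloor s/\sqrt d\rfloor$ and volume $N_0$. If the remaining lattice points of a cube have both labels, then the whole cube is mixed and lies in $\{|\delta|>\rho n/8\}$. It costs at least $\lambda N_0/2$. Its factor in $Z$ is thus at most $2+2^{N_0}e^{-\beta\lambda N_0/2}\le3$. Only $O(1)$ cubes meet $\mathcal P$.

Multiplying all the factors gives

$$\log Z\le C+C\sum_j\mu_j\le C+C\int_\Sigma s\,\theta(\nu(a))^2\,da.$$

Under the random rotation the normal at each boundary point is uniform. By Lemma 3(a) the expectation is at most $Cn^{d-1}n^{-(d-1)/(d+1)}$. Lemma 2 completes the proof. ∎

## 3 Comparison with Pairwise Priors and Discussion

A *pairwise cut prior* has the form

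$$W(X)=\sum_{p\in X}\ \sum_{q\in\mathbb Z^d\setminus X}w(q-p), \tag{6}$$

where $w(v)=w(-v)\ge0$ has finite support. The weights and their range may depend on $n$ in any way. These are the translation invariant submodular pairwise priors whose potentials vanish on uniform labelings. They include the constructions of [7] for Euclidean length and area.

### 3.1 Binary Image Segmentation

An integer vector is *primitive* if its coordinates have no common factor. In the plane, primitive directions are well separated, so at most one of them is nearly tangent to the boundary at any point. This lets us build a flow that nearly saturates the true cut. Such flows are a familiar way to certify minimizers of perimeter energies [23]. Here we also use the flow to count the labelings of low cost.

**Theorem 4.** *Let $d=2$. There are constants $c,C,C'$ such that the following holds for $C\le r\le c(n/\log n)^{1/3}$. Put $w(v)=C'\log n$ for primitive $v$ with $|v|\le r$, and $w(v)=0$ otherwise. Then every smooth shape satisfies*

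$$\operatorname{err}(W,G)\le C\,\frac nr\log n.$$

*The largest admissible $r$ gives error $O(n^{2/3}\log^{4/3}n)$.*

*Proof.* Write $\lambda=C'\log n$ and $W=\lambda\operatorname{cut}$. Let $\alpha=1/(10r^2)$ and $\hat v=v/|v|$. Two nonparallel edge vectors make an angle with sine at least $1/r^2$. So for any unit vector $\nu$, at most one pair $\pm v$ has $|\nu\cdot\hat v|\le2\alpha$. Over distances $O(r)$ the normal changes by $O(r/n)=o(\alpha)$.

*The flow.* Let $\chi:\mathbb R\to[0,1]$ be $C/n$-Lipschitz, equal to 1 on $[-\rho n/8,\rho n/8]$ and to 0 outside $[-\rho n/4,\rho n/4]$. On an edge $(p,p+v)$ with midpoint $z$ put

$$f(p,p+v)=\chi(\delta(z))\,\operatorname{clip}\big(\nu(z)\cdot\hat v/\alpha\big),$$

where clip truncates to $[-1,1]$. Then $f(q,p)=-f(p,q)$.

In $\operatorname{div}f(p)=\sum_vf(p,p+v)$, pair $v$ with $-v$. Each of the $O(r^2)$ pairs with $|\nu(p)\cdot\hat v|>2\alpha$ contributes $O(r/n)$. The one possible remaining pair contributes $O(r/(n\alpha))$. Hence $|\operatorname{div}f|\le Cr^3/n$. Moreover,

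$$\operatorname{cut}(X)=\sum_{p\in X}\operatorname{div}f(p)+\Pi(X),\qquad \Pi(X)=\sum_{\substack{\text{edges }(p,q)\\p\in X,\ q\notin X}}\big(1-f(p,q)\big). \tag{7}$$

In particular $\operatorname{cut}(X)\le\Pi(X)+Cnr^3$.

*The true labeling.* An edge leaving $X^*$ crosses $\Sigma$ at a point with $\nu\cdot v\ge0$. It has $f=1$ unless that point lies in $\Sigma_v=\{a\in\Sigma:|\nu(a)\cdot\hat v|\le2\alpha\}$. Averaged over $\omega$, the number of edges with vector $v$ that meet $\Sigma_v$ is at most

$$\int_{\Sigma_v}|\nu\cdot v|\,da\le2\alpha r\operatorname{length}(\Sigma_v).$$

Each point of $\Sigma$ lies in at most two sets $\Sigma_v$. Thus $\mathbb E\,\Pi(X^*)\le Cn/r$.

*Counting labelings.* Cover the plane by closed lattice squares of side $h=\lfloor r/10\rfloor$, adjacent ones sharing a side. Call them blocks. Let $B^+$ be the union of a block $B$ and its eight neighbors. It has diameter at most $r$.

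Order the pixels of $B^+$ by $u_B\cdot p$, where $u_B$ has irrational slope and is within $\alpha/10$ of the normal at the center of $B$. If $f$ vanishes on $B^+$, any irrational slope will do. Every edge $(p,q)$ in $B^+$ with $p$ before $q$ has $f(p,q)\ge-1/2$. Call it an *inversion* if $p\notin X$ and $q\in X$. An inversion adds at least $1/2$ to $\Pi(X)$, so the total number over all blocks is at most $C\Pi(X)$.

Suppose that $B$ is not uniformly labeled and $B^+$ has no inversion. Any two pixels of $B^+$ are joined by a straight chain of edges. So $X\cap B^+$ is cut off by a line through $B$. On each side of this line, $B^+$ contains a square of side $ch$. For large $h$, a fraction $6/\pi^2+o(1)$ of the pairs from these two squares have a primitive difference. Hence $B^+$ contains at least $cr^4$ cut edges. The number of nonuniform blocks is therefore at most

$$C\Pi(X)+C\operatorname{cut}(X)/r^4\le C\big(\Pi(X)+n/r\big).$$

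To describe a nonuniform block, give its last pixel $q_0\in X$, and list the label changes on the lattice rays from $q_0$ to earlier pixels. On each ray the first change, and every second one after it, is an inversion. The list thus has at most twice as many entries as the block has inversions.

The nonuniform blocks and their patterns determine $X$, since labels outside $\mathcal P$ are 0. Consequently

$$\#\{X:\ \Pi(X)\le j\}\le n^{C_1(j+n/r)}. \tag{8}$$

Choose $C'$ with $\beta C'\ge C_1+1$. Then choose $c$ so that $\lambda|\operatorname{div}f|\le1/8$. By (7) and (8),

$$Z\le e^{\beta\lambda\Pi(X^*)}\sum_Xe^{-\beta\lambda\Pi(X)}\le n^{C(\Pi(X^*)+n/r)}.$$

Apply Lemma 2 and average over the pose. ∎

### 3.2 Volume Segmentation

For $d\ge3$ many primitive vectors share a hyperplane, and this creates a conflict. A pairwise prior with few effective edges cannot suppress the noise. A prior with many has a large total weight inside some rational hyperplanes. That weight flattens the ball parallel to those hyperplanes. The following lemma measures the damage.

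For a pixel $p\in X^*$ let $N_v(p)=|X^*\cap(p+\mathbb Zv)|$.

**Lemma 4.** *Let $W$ be a pairwise cut prior, and suppose that $|y_p-\frac12|\le Y$ for all $p$. Let $K$ be a convex set, possibly empty. Suppose that every $p\in X^*\setminus K$ satisfies*

$$\sum_{v\ne0:\ (p+\mathbb Zv)\cap K=\emptyset}\frac{w(v)}{N_v(p)}\ \ge\ 2Y.$$

*Then $|\hat X\triangle X^*|\ge|X^*\setminus K|$.*

*Proof.* The prior (6) is the sum over $v$ of $w(v)$ times the number of maximal runs of $X$ on the lines $p+\mathbb Zv$. Intersecting with $K$ increases the number of runs on no line, and removes all runs on lines that miss $K$. Put $S=(\hat X\cap X^*)\setminus K$. The values $1/N_v(p)$ over the points of $S$ on one line sum to at most 1. Therefore

$$W(\hat X)-W(\hat X\cap K)\ge2Y|S|.$$

By optimality of $\hat X$, the left side is at most $Y|\hat X\setminus K|\le Y|S|+Y|\hat X\setminus X^*|$. So $|S|\le|\hat X\setminus X^*|$. Finally, $|X^*\setminus K|\le|S|+|X^*\setminus\hat X|$. ∎

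Define

$$a=\frac{d}{d+2+\dfrac{d^2-2}{(d-1)^2}}. \tag{9}$$

Direct calculation gives $\frac{d-1}{d+2}\le a<\frac{d-1}{d+1}$ for $d\ge3$. So $d-1-a$ exceeds the exponent of Theorem 3. For $d=3$ we have $a=4/9$ and $d-1-a=14/9$.

**Theorem 5.** *Let $d\ge3$. Every pairwise cut prior satisfies*

$$\operatorname{err}(W)\ge\frac{n^{d-1-a}}{(\log n)^C}.$$

*Proof.* Put $\bar w=\min(w,1)$. All sums over $v$ below are restricted to $0<|v|\le\operatorname{diam}\mathcal P$. Let

$$A=\sum_v\frac{\bar w(v)}{|v|}.$$

**Case 1: $A\le n^a$.** We show that the noise causes many errors.

Use the same noise for all the concentric balls $B(\omega,t)$, $n/4\le t\le n$. By Lemma 1 their MAP labelings $\hat X_t$ increase with $t$. They are also right continuous in $t$. Let $e_p$ be the length of the set of $t$ for which $p$ is mislabeled. Then

$$\mathbb E\sum_pe_p\le n\operatorname{err}(W). \tag{10}$$

For a unit vector $u$ put

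$$g_u(v)=|u\cdot v|+\frac{|v|^2}n,\qquad F_u(h)=\sum_{v:\ g_u(v)\le h}\bar w(v).$$

The mean of $F_u(h)$ over $u$ is at most $ChA$. Apply Markov's inequality at the $O(\log n)$ dyadic values of $h$ between $1/n$ and $Cn$. It shows that at least half of all directions satisfy

$$F_u(h)\le\Lambda(h+1/n)\quad\text{for all }h\ge0,\qquad \Lambda=Cn^a\log n. \tag{11}$$

Call $p$ a *candidate* if $n/2\le|p-\omega|\le3n/4$, its radial direction $u_p$ satisfies (11), and $\sigma z_p\le-3/2$. The expected number of candidates is at least $cn^d$. A candidate has $y_p-\frac12\le-1$ for every $t$.

Let $p$ be a candidate with $e_p<n/8$. There is $t\in[\,|p-\omega|,\ |p-\omega|+e_p\,]$ with $p\in\hat X_t$. Removing $p$ cannot lower the energy. Hence the pairs $\pm v$ for which both $p+v$ and $p-v$ lie in $\hat X_t$ have total weight at least $1/2$, counting each pair once. This remains true with $\bar w$ in place of $w$.

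In each such pair choose the sign with $u_p\cdot v\ge0$, and put $q=p+v$. The pixel $q$ is mislabeled at all radii from $t$ up to $\min(n,|q-\omega|)$. Therefore

$$e_p+e_q\ \ge\ \min\big(n/4,\ |q-\omega|-|p-\omega|\big)\ \ge\ c\,g_{u_p}(v).$$

The second step uses $|q-\omega|^2-|p-\omega|^2=2|p-\omega|\,u_p\cdot v+|v|^2$. It follows that

$$\tfrac12\le F_{u_p}(Ce_p)+\sum_{v:\ p+v\in\mathcal P}\bar w(v)\,\mathbf 1\big[g_{u_p}(v)\le Ce_{p+v}\big]. \tag{12}$$

Sum (12) over these candidates, and group the terms of the last sum by $q=p+v$. Let $h=Ce_q$. If both $p=q-v$ and $p'=q-v'$ contribute, then $|v|,|v'|\le\sqrt{nh}$. So $|u_p-u_{p'}|\le C\sqrt{h/n}$, and $g_{u_p}(v')\le Ch$. The whole contribution of $q$ is thus at most $F_{u_p}(Ch)$, which is at most $C\Lambda(e_q+1/n)$ by (11).

At most $8\sum_pe_p/n$ candidates have $e_p\ge n/8$. Taking expectations and using (10), we obtain

$$cn^d\le C\Lambda\big(n\operatorname{err}(W)+n^{d-1}\big).$$

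Since $\Lambda=o(n)$, this gives $\operatorname{err}(W)\ge cn^{d-1-a}/\log n$.

**Case 2: $A>n^a$.** We show that the prior causes many errors on $B(\omega,n)$. Here $\gtrsim$ and $\lesssim$ hide constants and powers of $\log n$.

Put $Y=C\sqrt{\log n}$. With probability at least $1/2$, independently of $\omega$, all pixels have $\frac12+\sigma|z_p|\le Y$. So if a set $K$ that moves with the ball satisfies the condition of Lemma 4, then

$$\operatorname{err}(W)\ge\tfrac12\operatorname{vol}\big(B(\omega,n)\setminus K\big). \tag{13}$$

Some dyadic $r\le Cn$ has

$$M:=\sum_{r\le|v|<2r}\bar w(v)\gtrsim n^ar.$$

For these vectors $N_v(p)\le Cn/r$. If $Mr\ge CYn$, we may take $K=\emptyset$ in (13) and are done. Otherwise, using also $M\le Cr^d$,

$$n^{a/(d-1)}\lesssim r\lesssim n^{(1-a)/2}. \tag{14}$$

Every lattice vector with $|v|<2r$ is orthogonal to a primitive integer vector $m$ with $|m|\le H=Cr^{1/(d-1)}$. This is Siegel's pigeonhole argument: on $\{0,\dots,k\}^d$ the map $x\mapsto x\cdot v$ takes $O(kr)$ values, so it is not injective once $k^{d-1}\ge Cr$.

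Assign each $v$ with $r\le|v|<2r$ to one such $m$. There are at most $T=Cr^{d/(d-1)}$ choices. Let $M_m$ be the total weight $\bar w$ assigned to $m$, and put

$$\ell_m=\frac{M_mr}{6Y},\qquad \bar\ell=\frac1T\sum_m\ell_m\gtrsim n^ar^{(d-2)/(d-1)},\qquad \ell^*=\frac n{4H^2}.$$

Since $d\ge3$, (14) gives $\ell^*\gtrsim n/r\gtrsim n^{(1+a)/2}$. Since $a\ge2/5$, it also gives $\bar\ell/r\gtrsim n^{2/5-1/4}$. Thus $\ell^*\ge r$ and $\bar\ell/2\ge r$ for large $n$.

Consider the cap of the ball with outer normal $m$ and base radius $\ell$, where $r\le\ell\le\min(\ell_m,\ell^*)$. Its volume is at least $c\ell^{d+1}/n$. Let $p$ be a pixel strictly beyond the base plane, and let $v$ be assigned to $m$. The line $p+\mathbb Zv$ stays beyond that plane, and $N_v(p)\le2\ell/r+1\le3\ell/r$. Summing over the assigned vectors,

$$\sum_v\frac{w(v)}{N_v(p)}\ge\frac{M_mr}{3\ell}\ge2Y.$$

So (13) applies to any intersection $K$ of closed half spaces that cut off such caps.

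If some $\ell_m$ exceeds $\ell^*$, cut off one cap of base radius $\ell^*$. Its volume is $\gtrsim n^{(1+a)(d+1)/2-1}$. This is at least $n^{d-1-a}$, because $a\ge(d-1)/(d+3)$.

Otherwise cut off a cap of base radius $\ell_m$ for every $m$ with $\ell_m\ge\bar\ell/2$. These radii sum to at least $T\bar\ell/2$. Distinct primitive vectors of length at most $H$ make an angle of at least $1/H^2$, so the caps are disjoint. Their total volume is at least

$$\frac{cT\bar\ell^{\,d+1}}n\ \gtrsim\ n^{a(d+1)-1}\,r^{(d^2-2)/(d-1)}\ \gtrsim\ n^{d-1-a}.$$

The last step uses (14) and (9). ∎

Table 1 collects the results for images and volumes.

| Class of priors | $d=2$ | $d=3$ |
|---|---|---|
| Window priors of fixed side | $\Omega(n)$ | $\Omega(n^2)$ |
| Pairwise cut priors | $n^{2/3}$, up to logarithms | at least $n^{14/9}$, up to logarithms |
| All submodular priors | $\Theta(n^{2/3})$ | $\Theta(n^{3/2})$ |
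| All priors | $O(\log n)$ | $O(\log n)$ |

*Table 1: Best worst case error on test balls at a fixed noise level.*

## 4 Conclusions

For smooth shapes in a random pose under fixed Gaussian noise, the best error of a data independent submodular prior has order $n^{d(d-1)/(d+1)}$. In the plane, long range pairwise terms reach this up to logarithms. In three or more dimensions higher order cliques reach it, and no translation invariant pairwise cut prior on the pixels does. A better rate requires a rule that is not monotone in the data, even when the object is known to be a ball.

The results are asymptotic, and we report no experiments. They do not rule out constant factor gains from the small cliques used in [1]. They do not cover contrast dependent weights, and the upper bounds do not cover corners, thin structures or textures.

Two questions remain open. We have not shown that the exponent in Theorem 5 is attained. We also do not know whether, for $d\ge3$, the large cliques of Theorem 3 can be replaced by windows of side about $n^{1/(d+1)}$, the smallest size that Theorem 2 permits.
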